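# Boundary Rigidity and Inconsistency of Minimum Classification Error Learning for Generic Gaussian Mixture Hidden Markov Model Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—For two Gaussian classes with a common variance, minimum classification error (MCE) learning can move the means apart while the decision threshold stays optimal. It has been suggested that Gaussian mixture hidden Markov models (HMMs) behave in the same way. We show that generic ones, scored by their full likelihood, do not. Suppose the data come from fixed-length HMMs with generic means and frames of dimension at least two. Suppose also that the classes share no Gaussians, that any two have at least three hidden paths in total, and that each is optimal somewhere. Among models with the true numbers of paths, an arbitrarily small piece of the boundary between two classes then determines their posterior ratio everywhere. Moreover, a small excess error bounds the squared distance to the true posteriors, so no drift of the discriminant is harmless. It follows that MCE with trained priors is inconsistent for the correct model, at every fixed sigmoid slope and for almost all true priors. For two classes, the smoothed error stays away from the Bayes error at every finite model size. Finally, we treat two single-state models whose log-likelihood ratio is not a polynomial. With a length-normalized discriminant and a trained bias, the MCE optimum drifts, and its error exceeds the Bayes error by a factor exponential in the utterance length.**

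***Index Terms*—Consistency, discriminative learning, exponential polynomials, hidden Markov models, identifiability, mean drift, minimum classification error.**

## I. Introduction

Minimum classification error (MCE) learning replaces the error count by a sigmoid of a log-likelihood ratio and minimizes the result, usually by generalized probabilistic descent (GPD) [13]. Its best known application is to Gaussian mixture hidden Markov models (HMMs) [14]. The method rests on the expectation that minimizing the smoothed error also minimizes the true error.

Two lines of work support this expectation. Schlüter and Ney [21] related the MCE criterion to the Bayes error when the model is unconstrained, and the theory of calibrated losses [5] covers the same setting. Afify, Li, and Jiang [1] analyzed a constrained model, namely two Gaussian classes with a common variance. Under a small-step approximation, they found that the threshold converges to its optimal value. The means then drift apart, which sharpens the sigmoid and brings the smoothed error down to the Bayes error. They observed similar training curves for HMMs and left their theoretical explanation open.

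The Gaussian pattern is possible because many models, with arbitrarily steep discriminants, share one decision boundary. The same freedom appears in the identification of binary response models only up to scale [16], and in consistency results for classes of functions closed under scaling [15]. This paper asks whether it survives the introduction of a hidden variable. For generic HMMs it does not. We prove the following, where "regular" refers to the explicit conditions of Section II.

- **The boundary determines the posteriors.** For a regular true model, every model with the same numbers of paths has excess error at least $c\min\{1,\Delta^2\}$. Here $\Delta$ is a parameter distance that controls the log posterior ratios. No bound on the parameters is assumed (Theorem 1).
- **MCE is inconsistent for the correct model.** Fix the slope. For almost all priors that give a regular true model, the stationary points and near-minimizers of the criterion have error bounded away from the Bayes error. This holds for any number of classes, provided the priors are trained (Theorem 2).
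- **The Gaussian drift pattern cannot occur.** For two regular classes, no finite model size lets the smoothed error approach the Bayes error. At the true size and a steep slope, good models stay near the true posteriors (Theorem 3).
- **The loss can be exponential.** For two single-state models with a nonpolynomial log-likelihood ratio, length normalization forces drift and lowers the error exponent. This holds at every fixed model size of at least two Gaussians per class (Theorem 4).

Classical identifiability results recover mixtures and HMMs from their densities [2], [24], and recent inverse bounds start from the Hellinger distance [18]. Theorem 1 starts from decisions alone. It reverses the usual plug-in inequality, which bounds the excess error by the error in the posteriors [9, Ch. 2]. It also differs from the hypothesis-dependent bounds of [3], which compare surrogate and true errors. We know of no earlier result of this kind for Gaussian mixtures or HMMs.

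The proof rests on Ax's theorem [4]. Factorization of exponential sums goes back to Ritt [20], and transcendence arguments are an established way to study their zeros; see [6], [8], [19]. We also use the known fact that a multiple of a multilinear polynomial has at least as many terms [22]. What we add is the equality case of that count and a compactness argument covering all ways in which a model can degenerate. One step of the latter follows the Noetherian method of [11].

Section II formulates the problem, and Section III contains the fixed-length analysis. Section IV treats long utterances. Section V discusses other criteria and optimizers, and Section VI summarizes. Proofs are in the appendices.

## II. Problem Formulation

An utterance is $x=(x_1,\dots,x_T)\in\mathbb R^N$, with frames in $\mathbb R^d$ and $N=dT$. Let $\mathcal A$ index finitely many Gaussians $\mathcal N(\mu_i,\Sigma_i)$. A *path* is a sequence $\sigma\in\mathcal A^T$. The classes $j=0,\dots,K-1$ own disjoint nonempty sets $S_j$ of paths. Class $j$ has prior $P_j>0$, density $f_j$, and joint density

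$$p_j(x)=P_jf_j(x)=P_j\sum_{\sigma\in S_j}w_\sigma\prod_{t=1}^T\mathcal N(x_t;\mu_{\sigma_t},\Sigma_{\sigma_t})=\sum_{\sigma\in S_j}e^{a_\sigma(x)}.\tag{1}$$

The weights $w_\sigma$ are positive, and each $a_\sigma$ is a quadratic polynomial. In an HMM, a path records the state and mixture component at each frame. The case $T=1$ is a Gaussian mixture classifier.

Put $\nu_i=\Sigma_i^{-1}\mu_i$ and $q_i(u)=\nu_i\cdot u-\frac12u^\top\Sigma_i^{-1}u$. Then $p_j-p_k=\Psi_{jk}(y)$, where $\Psi_{jk}$ is a multilinear polynomial in the variables $y_{ti}=e^{q_i(x_t)}$, with one term per path. By a *hypersurface* we mean a nonempty connected real-analytic submanifold of $\mathbb R^N$ of codimension one. The true model is *regular* if the following hold.

- **(R1)** The $q_i$ are linearly independent over $\mathbb Q$.
- **(R2)** No two linearly independent integer combinations of the $q_i(x_t)$ are both constant on one hypersurface.
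- **(R3)** For $j\ne k$, $\Psi_{jk}$ has at least three terms and is not a product of two complex polynomials that each have more than one term.
- **(R4)** Each class is the unique Bayes decision at some point.

**Lemma 1:** (a) If $d\ge2$, then for every choice of covariances, (R1) and (R2) hold for Lebesgue-almost all means. (b) If no Gaussian is used by two classes, and $|S_j|+|S_k|\ge3$ for all $j\ne k$, then (R3) holds.

The proof is in Appendix A. The problem in [1] has two paths in total and fails (R3).

A *candidate* is a family $\Lambda=(b_\sigma)$ of arbitrary real polynomials of degree at most two, indexed by the paths. Its scores are

$$p_j^\Lambda=\sum_{\sigma\in S_j}e^{b_\sigma},\qquad g_j=\log p_j^\Lambda .$$

Candidates include all HMMs with the true topology, whatever their means, covariances, weights, and priors. The decision is the class with the largest score, with ties going to the smallest index. We write $R(\Lambda)$ for the error probability, $\Lambda^*=(a_\sigma)$ for the truth, and $R^*=R(\Lambda^*)$ for the Bayes error.

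Posteriors do not change when paths are relabeled within a class, or when one polynomial is added to every $b_\sigma$ (cf. [12]). We therefore put $\|u\|=\sup_x|u(x)|/(1+|x|^2)$ and

$$\Delta(\Lambda)=\inf_{\pi,r}\ \max_\sigma\|b_{\pi(\sigma)}-a_\sigma-r\|,\tag{2}$$

where $\pi$ runs over class-preserving permutations and $r$ over polynomials of degree at most two. This distance controls all log posterior ratios:

$$\left|g_j(x)-g_k(x)-\log\frac{p_j(x)}{p_k(x)}\right|\le2\Delta(\Lambda)(1+|x|^2).\tag{3}$$

Following [13], [14], the misclassification measure and the smoothed error are

$$d_j=-g_j+\frac1\eta\log\Big[\frac1{K-1}\sum_{k\ne j}e^{\eta g_k}\Big],\qquad L_\gamma(\Lambda)=\sum_j\int\ell(\gamma d_j)\,p_j\,dx,\tag{4}$$

with $\gamma,\eta\in(0,\infty)$. Here $\ell(u)=1/(1+e^{-u})$. When $K=2$, we also allow $\ell$ to be the Gaussian distribution function, as in [1]. Changing the priors of a candidate amounts to adding constants $\beta_j$ to the $g_j$.

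## III. Analysis

We first show that the boundary determines the model. We then apply this to the error of MCE learning and to drift. Constants depend on the true model.

### A. Boundary Analysis

Consider $T=1$ and $d=2$, with unit covariances, two Gaussians in one class, and one in the other. In suitable affine coordinates the Bayes boundary is $e^u+e^v=1$. Scaling the exponents by $\lambda$ gives $e^{\lambda u}+e^{\lambda v}=1$, which tends to the corner $\max(u,v)=0$. So this way of steepening the discriminant moves the boundary. The next result shows that every other way does too.

For two classes $j,k$, let $\Delta_{jk}$ be defined as in (2), using only their paths.

**Proposition 1:** Assume (R1)–(R3). Let $F=p_j-p_k$ take both signs on a ball $U$. There is $c>0$ such that every candidate, with $G=p_j^\Lambda-p_k^\Lambda$, satisfies

$$E_U(\Lambda):=\int_{U\cap\{FG\le0\}}|F|\,dx\ \ge\ c\min\{1,\Delta_{jk}(\Lambda)^2\}.\tag{5}$$

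**Theorem 1:** If the true model is regular, there is $c>0$ such that every candidate satisfies

$$R(\Lambda)-R^*\ge c\min\{1,\Delta(\Lambda)^2\}.\tag{6}$$

Both are proved in Appendix C, using the algebraic lemma of Appendix B.

By (3) and (6), any learning procedure whose error tends to $R^*$ within this model size must recover the true posteriors. In particular, its discriminants cannot grow without bound. Proposition 1 does not involve the data distribution. Whatever the data, if the decisions of a sequence of two-class candidates converge in measure on one ball to those of a regular model whose boundary crosses that ball, then their posteriors converge everywhere.

### B. Error Analysis

The smoothed error rewards steep discriminants, while Theorem 1 permits only one discriminant at the Bayes error. These two demands are generically incompatible.

**Theorem 2:** Fix the class densities $f_j$ and the constants $\gamma,\eta$. There is a Lebesgue-null set of prior vectors outside which the following holds. If the true model is regular, there is $\delta>0$ with these properties.

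(a) Every candidate at which $L_\gamma$ is stationary with respect to the priors has $R(\Lambda)>R^*+\delta$.

(b) Let $\mathcal F$ be any family of candidates closed under changes of the priors. Every $\Lambda\in\mathcal F$ with $L_\gamma(\Lambda)\le\inf_{\mathcal F}L_\gamma+\delta$ has $R(\Lambda)>R^*+\delta$. If $\Lambda_n$ minimizes the empirical criterion of $n$ independent samples over $\mathcal F$ to within $o(1)$, then almost surely $R(\Lambda_n)>R^*+\delta$ for all large $n$.

(c) Write the learned priors as proportional to $e^{\beta_j}$. Update the $\beta_j$ by GPD on independent samples, with bounded deterministic steps $\epsilon_n>0$ satisfying $\sum\epsilon_n=\infty$. Update the other parameters by any nonanticipating rule. Then almost surely either the smallest learned prior tends to zero, or $R(\Lambda_n)>R^*+\delta$ infinitely often.

The proof is in Appendix D. The family $\mathcal F$ may contain the true model, and part (b) covers minimizing sequences that escape to infinity.

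### C. Drift Analysis

Let $K=2$, $F=p_1-p_0$, and $g=g_1-g_0$. Since $\ell(u)+\ell(-u)=1$,

$$L_\gamma(\Lambda)-R^*=\int|F|\,\ell(-\gamma g\operatorname{sgn}F)\,dx.\tag{7}$$

In the problem of [1], drift sends (7) to zero at a fixed slope.

**Theorem 3:** Let $K=2$ and let the true model be regular.

(a) For every $\gamma$ and every finite $M'$, the infimum of $L_\gamma$ over all pairs of Gaussian mixtures on $\mathbb R^N$ with at most $M'$ components each is strictly greater than $R^*$.

(b) There is $C$, independent of $\gamma$, such that every candidate satisfies

$$\min\{1,\Delta(\Lambda)^2\}\le C\,(L_\gamma(\Lambda)-R^*)+C\gamma^{-2}.\tag{8}$$

For all large $\gamma$, every candidate with $L_\gamma(\Lambda)\le L_\gamma(\Lambda^*)$ has $\Delta(\Lambda)=O(\gamma^{-1/2})$.

The proof is in Appendix E. Part (a) applies to HMMs of any finite size, so the two-stage pattern of [1] cannot occur with any of them. Part (b) says that, at a steep slope, the discriminant of a good model does not drift at all.

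### D. Discussion of Assumptions and Results

The size restriction in Theorem 1 is needed. The scores $p_j^2$ are larger mixtures that give the same decisions with twice the discriminant. We do not know whether Theorem 2 extends to all larger models. Theorem 3(a) and Theorem 4 do cover them.

Theorem 2 requires trained priors, while Theorems 1 and 3 do not. Classes may share Gaussians as long as their path sets are disjoint and (R3) holds. All results use the full likelihood, and we do not analyze training with Viterbi scores. The constants come from compactness arguments and are not explicit.

Our results concern the error on the underlying distribution. They do not contradict the experiment in [1], where the error on a finite training set became almost zero.

## IV. Long Utterances and Length Normalization

Theorem 2 does not say how large the loss is. We now show that it can be very large when the discriminant is divided by the utterance length, as it is in the experiment of [1].

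There are two classes with fixed positive priors. In this section $f_0,f_1$ denote Gaussian mixture densities on $\mathbb R^d$, with $d\ge1$, and the frames of a class-$j$ utterance are independent with density $f_j$. Thus each class is a single-state HMM. The learner uses

$$g(x)=\beta+\sum_{t=1}^T\log\frac{\hat f_1(x_t)}{\hat f_0(x_t)},\tag{9}$$

where $\beta\in\mathbb R$ and each $\hat f_j$ is a Gaussian mixture with at most $M'$ components. The criterion is $L_{\gamma/T}$, with $\gamma$ fixed. Regularity is not assumed.

**Theorem 4:** Suppose $\log(f_1/f_0)$ is not a polynomial, and fix $M'\ge2$. There are $c>0$ and $T_0$ such that, for $T\ge T_0$, every model (9) whose smoothed error is at most twice the infimum satisfies

$$R(\Lambda)\ge e^{cT}R^*.\tag{10}$$

Along any sequence of such models with $T\to\infty$, the largest distance between the natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$ of two of their Gaussians tends to infinity.

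The proof is in Appendix F. The hypothesis holds, for example, whenever the two mixtures have different numbers of distinct components.

If $M'$ is at least the true size, the family contains the Bayes classifier, and maximum likelihood with unlimited data finds it. MCE with unlimited data drifts and loses part of the error exponent. Adding any fixed number of components does not prevent this.

## V. Links to Other Criteria and Optimization Methods

The population criteria of maximum likelihood and maximum mutual information are optimized by the true posteriors when the model is correct [17]. It is often argued that MCE needs less, since it only has to locate the boundary. For regular models of the true size, Theorem 1 shows that locating the boundary exactly requires the posteriors as well.

Reference [1] proposes to control drift by penalizing the distance between means. A penalty that does not involve the priors leaves the derivative with respect to the priors unchanged. Theorem 2(a) therefore applies to the penalized criterion too.

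Part (a) is also independent of the optimizer. It applies to batch gradient descent, extended Baum–Welch re-estimation, and second-order methods whenever they converge to a point that is stationary in the priors.

For two classes, Theorem 3(b) gives a remedy. Let $\gamma_n\to\infty$, and choose candidates with $L_{\gamma_n}(\Lambda_n)\le L_{\gamma_n}(\Lambda^*)$. Then both the posteriors and the error converge to their optimal values. The sharpening that drift supplies for two Gaussians has to come from the slope.

## VI. Summary

For regular Gaussian mixture HMMs of a given size, the decision boundary determines the posteriors, and it does so stably. This removes the freedom that makes mean drift harmless to the threshold of a Gaussian classifier. As a result, MCE with a fixed slope and trained priors is generically inconsistent for the correct model. For length-normalized single-state models with a nonpolynomial log-likelihood ratio, the resulting error is exponentially larger than the Bayes error. It remains open to extend Theorem 2 to oversized models, and Theorem 4 to models with several states.

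## Appendix A

We prove Lemma 1.

(a) An integer relation among the $q_i$ gives one among the $\nu_i$. This confines the means to a countable union of null sets, so (R1) holds almost everywhere.

For (R2), fix linearly independent integer arrays $m=(m_{ti})$ and $m'=(m'_{ti})$. There are countably many choices. The corresponding combinations are $Q=A(x)+l\cdot x$ and $Q'=A'(x)+l'\cdot x$. The quadratic forms $A,A'$ do not depend on $\nu$, and $l=(\sum_im_{ti}\nu_i)_t$.

The vectors $l,l'$ are independent for almost all $\nu$. Indeed, consider the minors formed from the first coordinate of one frame and the second coordinate of any frame. If they all vanished identically in $\nu$, we would have $m\otimes m'=m'\otimes m$.

Suppose $l,l'$ are independent and $Q,Q'$ are constant on a hypersurface $V$. The polynomials vanishing on $V$ form a prime ideal of height one, so they are the multiples of one polynomial. If it had degree two, $l$ and $l'$ would be parallel. Hence $V$ lies in a hyperplane $n\cdot x=\kappa$, with $|n|=1$.

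If $A=A'=0$, then $l$ and $l'$ are both parallel to $n$, which is excluded. Otherwise $n\cdot x$ divides a fixed nonzero form, which leaves finitely many $n$, independently of $\nu$. The gradients of $Q,Q'$ at $\kappa n$ are parallel to $n$, so

$$(l,l')\in W:=\operatorname{span}\{(n,0),\ (0,n),\ (\nabla A(n),\nabla A'(n))\}.$$

This is a linear condition on $\nu$, and it suffices to show that some $\nu$ violates it.

The image of $\nu\mapsto(l,l')$ has dimension $d$ times the rank of the matrix obtained by stacking $m$ on $m'$. If that rank is at least two, the image is too large to lie in $W$. If it is one, the image is $\{(e\otimes\zeta,e'\otimes\zeta):\zeta\in\mathbb R^d\}$, with $e,e'\in\mathbb R^T$ independent. Were this space inside $W$, it would meet the span of $(n,0)$ and $(0,n)$ nontrivially, because $d\ge2$. That would make $e,e'$ dependent.

(b) The polynomial $\Psi_{jk}$ is homogeneous of degree one in the variables of each frame. A nontrivial factorization would therefore split the frames into two nonempty sets. The paths in $S_j\cup S_k$ would then be closed under splicing along this split. Splicing a path of $S_j$ with one of $S_k$ gives a path that uses Gaussians of both classes, which is impossible. ∎

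## Appendix B

An *exponential polynomial* is a finite sum $\sum P_i(x)e^{\rho_i(x)}$, where the $P_i$ are nonzero real polynomials and the $\rho_i$ are distinct real polynomials without constant term. This representation is unique, as one sees by restricting to a generic line. Its summands are called *terms*.

**Lemma 2:** Assume (R1)–(R3). Let $F=p_j-p_k$, which has $M=|S_j|+|S_k|$ terms, vanish on a hypersurface $V$.

(i) No nonzero polynomial vanishes on $V$.

(ii) Every exponential polynomial $G$ that vanishes on $V$ equals $FH$ for an exponential polynomial $H$.

(iii) If also $G\neq0$ has at most $M$ terms, then $H$ has one term.

We use Ax's theorem [4, Th. 3] in the following form. If real-analytic functions $\rho_1,\dots,\rho_s$ on a connected manifold are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\rho_1,\dots,\rho_s,e^{\rho_1},\dots,e^{\rho_s})\ge s+\operatorname{rank}(d\rho_1,\dots,d\rho_s).\tag{11}$$

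*Proof:* By (R1), the $q_i(x_t)$ are independent over $\mathbb Q$. Choose a lattice $\Gamma$ of polynomials without constant term that contains them, the coordinates of $x$, and the exponents of $G$. We can arrange that a basis $e_1,\dots,e_n$ of $\Gamma$ begins with the $q_i(x_t)/m$, for some integer $m\ge1$.

Put $z_i=e^{e_i}$ and $\mathcal R=\mathbb R[x][z_1^{\pm1},\dots,z_n^{\pm1}]$. This is a unique factorization domain of dimension $N+n$. In it, $F=\Psi(z^m)$ with $\Psi=\Psi_{jk}$. Call a variable *active* if it occurs in some but not all terms of $\Psi$.

*Irreducibility.* Write $\Psi=A+y_1B$, with $y_1$ active. By (R3), $A$ and $B$ are coprime as complex Laurent polynomials, and they are not both monomials. They are squarefree because they are multilinear. The map $z\mapsto z^m$ is an unramified covering of the complex torus, so it preserves coprimality and squarefreeness.

Apply Eisenstein's criterion to $A(z^m)+z_1^mB(z^m)$, or to its reversal in $z_1$, at a prime factor of a coefficient that is not a monomial. It shows that $F$ is irreducible in $\mathbb C[z^{\pm1}]$. Hence $F$ is irreducible in $\mathcal R$ and in $\mathbb C(x)[z^{\pm1}]$.

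*Proof of (i).* Let $\Gamma_0$ consist of the elements of $\Gamma$ that are constant on $V$. The quotient is torsion free, so $\Gamma_0$ has a complement with a basis $\rho_1,\dots,\rho_s$. Their differentials have rank $N-1$ on $V$, since $\Gamma$ contains the coordinates. By (11), on $V$,

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,e^{\rho_1},\dots,e^{\rho_s})\ge s+N-1.\tag{12}$$

Suppose a nonzero polynomial vanishes on $V$. Then (12) makes the $e^{\rho_i}$ algebraically independent on $V$. So, for each coset of $\Gamma_0$, the terms of $F$ with exponents in that coset sum to zero on $V$.

The integer combinations of the $q_i(x_t)$ that lie in $\Gamma_0$ therefore form a nonzero group. By (R2) it is cyclic, say generated by $u$. Let $c$ be the value of $e^u$ on $V$. Each coset sum is a monomial times a Laurent polynomial in $e^u$ that vanishes at $c$. Thus $e^u-c$ divides $F$. Irreducibility forces $F$ to have two terms, contrary to (R3).

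*Proof of (ii).* By (i), $\Gamma_0=0$ and $s=n$. The elements of $\mathcal R$ vanishing on $V$ form a prime ideal, whose height is at most one by (12). It contains the nonzero prime ideal $(F)$, so the two are equal.

*Proof of (iii).* Work in $\mathbb C(x)[z^{\pm1}]$. First, a nonzero multiple of $\Psi'(z^m)$ has at least as many terms as $\Psi'$, for any multilinear $\Psi'$. To see this, write $\Psi'=A+y_iB$ with $y_i$ active. The lowest and highest powers of $z_i$ in the multiple are distinct. Their coefficients are nonzero multiples of $A(z^m)$ and $B(z^m)$, and induction applies.

Now let $G=FH$ have at most $M$ terms. Let $w_i$ be the difference between the highest and lowest powers of $z_i$ in $H$. We must show that every $w_i$ is zero.

If $z_i$ is not active, each $z_i$-homogeneous part of $G$ is a multiple of $F$. There can be only one such part, so $w_i=0$. If $z_i$ is active, the count above shows that exactly two powers of $z_i$ occur in $G$. They differ by $k_i=m+w_i$. Put $n_i=k_i/\gcd(k_i,m)$, so that $mn_i\ge k_i$.

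Suppose $w_h>0$ for an active $h$. Then $n_h\ge2$. There is another active variable $i$ such that the exponents of $(y_i,y_h)$ take at least three values on the terms of $\Psi$. Otherwise every exponent would be determined by that of $y_h$, and $\Psi$ would have two terms.

Multiply $z_i$ and $z_h$ by $k_i$-th and $k_h$-th roots of unity. This changes $G$ only by a scalar. It multiplies $y_i$ and $y_h$ in $\Psi$ by arbitrary $n_i$-th and $n_h$-th roots of unity. The resulting $n_in_h$ versions of $F$ are irreducible and have the same exponents. They are pairwise nonproportional, since any three points of $\{0,1\}^2$ include a pair differing only in the first coordinate and a pair differing only in the second.

All these versions divide $G$. Comparing degrees in $z_i$ gives $k_i\ge mn_in_h\ge2k_i$, a contradiction. ∎

## Appendix C

We prove Proposition 1 and Theorem 1. The first step controls cancellation between Gaussians that merge.

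**Lemma 3:** Let $Z_n=\sum_{i=1}^mc_{i,n}e^{u_{i,n}}\not\equiv0$, where the $c_{i,n}$ are real and the $u_{i,n}$ are polynomials of degree at most two, without constant term, that tend to zero. Along a subsequence, there are $\kappa_n>0$ such that $Z_n/\kappa_n$ converges locally uniformly to a nonzero polynomial.

*Proof:* For $u=(u_1,\dots,u_m)$, let $H_\alpha(u)=(\partial^\alpha e^{u_i}(0))_{i\le m}$. Its entries are polynomials in the coefficients of $u$. They are homogeneous of degree $|\alpha|$ if linear coefficients have weight one and quadratic coefficients have weight two.

By Hilbert's basis theorem, the module generated by all the $H_\alpha$ is generated by those with $|\alpha|\le r$, for some $r$. For $|\alpha|=r+1$ we can thus write $H_\alpha=\sum_{|\beta|\le r}A_{\alpha\beta}H_\beta$. Taking homogeneous parts, we may assume that each $A_{\alpha\beta}$ is homogeneous of positive degree. Hence $A_{\alpha\beta}(0)=0$.

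Apply this identity to $u^x=u(x+\cdot)-u(x)$. For $Z=\sum c_ie^{u_i}$ it gives

$$\partial^\alpha Z(x)=\sum_{|\beta|\le r}A_{\alpha\beta}(u^x)\,\partial^\beta Z(x),\qquad|\alpha|=r+1.$$

So the vector $J=(\partial^\beta Z)_{|\beta|\le r}$ satisfies a linear differential equation along every ray from the origin, with coefficients polynomial in $(x,u)$. In particular $J_n(0)\ne0$.

Take $\kappa_n=|J_n(0)|$ and a subsequence along which $J_n(0)/\kappa_n$ converges. By continuous dependence, $J_n/\kappa_n$ converges locally uniformly to a nonzero solution of the system with $u=0$. That solution is the vector of derivatives of a polynomial of degree at most $r$. ∎

We will repeatedly use the following *selection principle*. Given finitely many sequences of polynomials of degree at most two, pass to a subsequence along which each either converges, or has norm tending to infinity and converges after normalization. Exclude the zero sets of these normalized limits. Near any remaining point, each sequence converges uniformly or tends uniformly to $+\infty$ or $-\infty$. By Lemma 2(i), every hypersurface on which $F$ vanishes contains such a point.

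*Exceptional boundary points.* In this appendix, "measure" on zero sets means $(N-1)$-dimensional Hausdorff measure. A continuous function taking both signs on a ball has a zero set of positive measure, because the zero set meets an open family of parallel segments.

The zero set of $F$ is covered by countably many hypersurfaces, namely pieces of the sets $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$. So if $F$ and finitely many other analytic functions vanish together on a set of positive measure, they vanish on a common hypersurface. This has two consequences.

First, $\{F=0,\nabla F=0\}$ has measure zero. Otherwise Lemma 2 would make each $\partial F/\partial x^l$ zero or a one-term multiple of $F$. A finite set of exponents is not preserved by a nonzero translation, so the multiplier would be a polynomial. Then $\nabla a_\sigma$ would not depend on $\sigma$, contrary to (R1).

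Second, $\{p_j=p_k=p_l\}$ has measure zero for distinct $j,k,l$. Otherwise, assuming $|S_l|\le|S_k|$, Lemma 2 gives $p_j-p_l=Pe^\rho(p_j-p_k)$, and $P$ must be constant. If $P>0$, translation by $\rho$ preserves the exponents of class $j$, so $\rho=0$ and $S_k=S_l$. If $P<0$, it maps the exponents of class $k$ to those of class $j$, and those of $j$ to those of $l$. This produces three distinct $0$–$1$ vectors in arithmetic progression. Both cases are impossible.

*Proof of Proposition 1.* By the above, $U$ contains a hypersurface $V$ on which $F=0$ and $\nabla F\ne0$. Let $s_\sigma=1$ on $S_j$ and $s_\sigma=-1$ on $S_k$. If (5) fails, there are candidates with

$$E_U(\Lambda_n)<n^{-1}\min\{1,\Delta_{jk}(\Lambda_n)^2\}.\tag{13}$$

We pass to subsequences freely. Write $G_n=\sum s_\sigma e^{b_{\sigma,n}}$. It is not identically zero for large $n$.

*Step 1: $\Delta_{jk}(\Lambda_n)\to0$.* We may assume that the nonconstant part of each $b_{\sigma,n}-b_{\tau,n}$ either tends to zero or stays away from zero. Group the paths according to the first alternative. Discard the groups whose contribution to $G_n$ is identically zero. Lemma 3 gives

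$$G_n=\sum_Ie^{r_{I,n}}\big(P_I+o(1)\big)$$

locally uniformly, where $I$ runs over the remaining groups, the $P_I$ are nonzero polynomials, and the $r_{I,n}$ have degree at most two. For a singleton $I=\{\sigma\}$ we take $r_{I,n}=b_{\sigma,n}$ and $P_I=s_\sigma$.

Apply the selection principle to the differences $r_{I,n}-r_{I',n}$. On a small ball $B\subset U$ centered on $V$, there is a group $I_0$ such that each $r_{I,n}-r_{I_0,n}$ converges or tends to $-\infty$. Hence, uniformly on $B$,

$$e^{-r_{I_0,n}}G_n\to G_\infty=\sum_{I\in\mathcal I}P_Ie^{\rho_I},$$

where $\mathcal I$ is the set of groups with a finite limit $\rho_I$. The $\rho_I$ have nonconstant differences. So $G_\infty$ is nonzero and has $|\mathcal I|\le M$ terms.

Since $E_U(\Lambda_n)\to0$, we have $FG_\infty\ge0$ on $B$. Since $F$ changes sign across $V$, $G_\infty$ vanishes on $V\cap B$. Lemma 2 gives $G_\infty=Pe^\rho F$, which has exactly $M$ terms.

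Therefore all groups are singletons, and all belong to $\mathcal I$. Comparing terms shows that $P$ is constant, and $FG_\infty\ge0$ shows that it is positive. After a class-preserving relabeling, $b_{\sigma,n}-r_{I_0,n}\to a_\sigma+\rho+\log P$ for every $\sigma$. This proves Step 1.

*Step 2: a contradiction.* Fix a path $\sigma_0$. Relabel and subtract a common polynomial, which does not change the sign of $G_n$, to obtain

$$b_{\sigma,n}=a_\sigma+\delta_nu_{\sigma,n},\qquad u_{\sigma_0,n}=0,\qquad\max_\sigma\|u_{\sigma,n}\|=1,$$

with $0<\Delta_{jk}(\Lambda_n)\le\delta_n\to0$. We may assume $u_{\sigma,n}\to u_\sigma$. Uniformly on $U$,

$$G_n=F+\delta_n(W+o(1)),\qquad W=\sum_\sigma s_\sigma u_\sigma e^{a_\sigma}.$$

The function $W$ is nonzero and has at most $M-1$ terms. By Lemma 2 it is nonzero at some point of $V$. Suppose $W\ge2w>0$ on a ball in $U$ around that point; the negative case is symmetric.

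On the part of this ball where $-w\delta_n<F<-w\delta_n/2$, we have $G_n>0>F$ for large $n$. This part has volume at least a constant times $\delta_n$, because $\nabla F\ne0$ on $V$. Thus $E_U(\Lambda_n)\ge c\delta_n^2$, contradicting (13). ∎

*Proof of Theorem 1.* Call $j,k$ *neighbors* if there is a ball $U$ on which $p_j-p_k$ takes both signs and both $p_j,p_k$ exceed all other $p_l$.

The neighbor graph is connected. Indeed, split the classes into two nonempty sets. By (R4), the difference between the maxima of $p_l$ over the two sets takes both signs, so its zero set has positive measure. Outside the two exceptional sets above, a point of this zero set exhibits neighbors across the split.

If two classes of a candidate have identical scores, one of them is never chosen. Then (R4) bounds the excess error below by a constant. Otherwise, for neighbors $j,k$, the set $\{FG=0\}$ has volume zero. At points of $U$ with $FG<0$, the candidate misses the Bayes class and loses at least $|F|$. Hence $R(\Lambda)-R^*\ge E_U(\Lambda)$.

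When the excess error is small enough, Proposition 1 therefore matches the paths of each neighboring pair, using some polynomial $r_{jk}$, to within $\varepsilon=C\sqrt{R(\Lambda)-R^*}$. Let $r_j$ be the average of $b_\sigma-a_\sigma$ over $S_j$. It does not depend on the labeling, and $\|r_{jk}-r_j\|\le\varepsilon$. Connectivity gives $\|r_j-r_0\|\le2K\varepsilon$ for every $j$. Thus $\Delta(\Lambda)\le(2K+2)\varepsilon$, which proves (6). ∎

## Appendix D

We prove Theorem 2. Let $B(\Lambda)$ be the derivative of $L_\gamma$ with respect to a constant added to $g_0$. The first two derivatives of $\ell(\gamma d_j)$ in this direction are uniformly bounded.

*Step 1: $B(\Lambda^*)\neq0$ for almost all priors.* Take true priors proportional to $e^{\beta_j}$. Up to a positive factor, $B(\Lambda^*)$ equals

$$\mathcal B(\beta)=\sum_je^{\beta_j}\int\ell'(\gamma d_j)\frac{\partial d_j}{\partial g_0}f_j\,dx,\qquad g_j=\beta_j+\log f_j .$$

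Allow the $\beta_j$ to have imaginary parts of size at most a small $\tau$. The summands $e^{\eta g_k}$ then lie in a narrow sector. So $d_j$ is holomorphic in $\beta$, $|\operatorname{Im}d_j|\le2\tau$, and $\partial d_j/\partial g_0$ is bounded, uniformly in $x$. Also $\ell'$ is bounded and holomorphic on a strip. Hence $\mathcal B$ is real analytic, and it suffices to show that it is not identically zero.

Suppose it is. Set $\beta_0=t$ and $\beta_1=0$, and send the other $\beta_j$ to $-\infty$. With $s=\log(f_0/f_1)$ and $\kappa=\eta^{-1}\log(K-1)$, dominated convergence gives, for every $t$,

$$\int\ell'(\gamma(s+t-\kappa))f_1\,dx=e^t\int\ell'(\gamma(s+t+\kappa))f_0\,dx.\tag{14}$$

For the logistic sigmoid with $\gamma\le1$, the left side tends to zero as $t\to\infty$. The right side stays away from zero, since $\ell'(u)\ge e^{-|u|}/4$. This is a contradiction.

In the remaining cases, the function

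$$\psi(u)=\ell'(\gamma(u-\kappa))-e^u\ell'(\gamma(u+\kappa))$$

decays exponentially. It is positive for very negative $u$; recall that $\kappa=0$ when the Gaussian sigmoid is used. Equation (14) says that $\int\psi(s+t)f_1\,dx=0$ for all $t$.

Take Fourier transforms in $t$. The characteristic function of $s$ under $f_1$ is nonzero near the origin, so $\hat\psi$ vanishes there. Since $\hat\psi$ is analytic, $\psi\equiv0$, again a contradiction.

*Step 2: the three conclusions.* Fix priors with $B(\Lambda^*)\ne0$ for which the model is regular. By (3) and dominated convergence, $B(\Lambda)\to B(\Lambda^*)$ as $\Delta(\Lambda)\to0$. Theorem 1 gives $\delta,h>0$ such that

$$R(\Lambda)\le R^*+\delta\quad\Longrightarrow\quad B(\Lambda)\operatorname{sgn}B(\Lambda^*)\ge h.\tag{15}$$

This proves (a).

If $C$ bounds the second derivative, then under (15) a change of the priors lowers $L_\gamma$ by at least $h^2/(2C)$. Decreasing $\delta$ below this number proves the first claim of (b).

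The sets $\{(x,j):d_j(x;\Lambda)>t\}$ form a family definable in the real exponential field. That structure is o-minimal [23], so the family has finite VC dimension [10, Ch. 5]. Since the loss is a bounded monotone function of $d_j$, the uniform law of large numbers [9, Ch. 12] shows that the empirical criterion converges to $L_\gamma$ uniformly over all candidates, almost surely. The second claim follows from the first.

For (c), write

$$\beta_0(n)=\beta_0(0)-\sum_{i<n}\epsilon_iB(\Lambda_i)+Z_n,$$

where $Z_n$ is a martingale with increments $O(\epsilon_i)$. Put $t_i=\epsilon_0+\dots+\epsilon_i$. Bounded steps give $\sum\epsilon_i^2/t_i^2<\infty$, so $Z_n=o(t_n)$ almost surely. If $R(\Lambda_n)\le R^*+\delta$ eventually, (15) yields $|\beta_0(n)|\to\infty$. The update preserves $\sum_j\beta_j$, so the smallest prior tends to zero. ∎

## Appendix E

We prove Theorem 3.

(a) Suppose $L_\gamma(\Lambda_n)\to R^*$. By splitting components, we may assume that each class has exactly $M'$ of them. Take a hypersurface $V$ on which $F=0$ and $\nabla F\ne0$, and apply the selection principle to all differences of exponents.

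On a small ball centered on $V$, divide both scores by a dominant component. Each score then converges uniformly to a positive function or to zero, and at least one limit is positive. So the discriminants $g_n$ are uniformly bounded below on the ball, or uniformly bounded above. Since $F$ takes both signs there, (7) stays away from zero. This is a contradiction.

(b) Let $\xi$ have distribution function $\ell$, and let $\Lambda_s$ be $\Lambda$ with $s$ added to $g_1$. By the symmetry of $\xi$,

$$L_\gamma(\Lambda)=E\,R(\Lambda_{\xi/\gamma}).$$

Since $\Delta(\Lambda)\le\Delta(\Lambda_s)+|s|$, Theorem 1 gives

$$\min\{1,\Delta(\Lambda)^2\}\le\frac2c\big(R(\Lambda_s)-R^*\big)+2s^2 .$$

Averaging over $s=\xi/\gamma$ proves (8).

For the true discriminant $g^*$ we have $|F|=(p_0+p_1)\tanh(|g^*|/2)$. By (7),

$$L_\gamma(\Lambda^*)-R^*\le\sup_{u\ge0}\tfrac u2\,\ell(-\gamma u)=O(1/\gamma).$$

Substituting into (8) proves the last claim. ∎

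## Appendix F

We prove Theorem 4. Write

$$\frac gT=\frac1T\sum_tk(x_t),\qquad k=\log\sum_ie^{b_i}-\log\sum_le^{b'_l},$$

where $\beta/T$ has been absorbed into the quadratic polynomials $b_i$. Let $k_T$ belong to a model whose smoothed error is at most twice the infimum, with $T\to\infty$ along any sequence.

*Step 1: the infimum is exponentially small.* The expectations of the functions $\max(v\cdot x,c)$ determine all one-dimensional marginals, and hence the distribution. Since $f_0\ne f_1$, there is a function $\phi=\pm\max(v\cdot x,c)-c'$ with $\int\phi f_1>0>\int\phi f_0$.

The family (9) realizes $k=s\phi+O(1)$ for every $s>0$. To see this, use one standard Gaussian against a mixture proportional to $e^{-|x|^2/2}(e^{sv\cdot x}+e^{sc})$, and adjust $\beta$. Letting $s\to\infty$ and applying Chernoff's bound gives $\inf L_{\gamma/T}\le e^{-ET}$ for some $E>0$.

Let $A$ be any compact set with probability at least $e^{-E/2}$ under both $f_0$ and $f_1$. Then

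$$k_T\text{ is neither bounded above nor bounded below on }A\text{ along any subsequence.}\tag{16}$$

Otherwise, utterances of one class with all their frames in $A$ would contribute at least a constant times $e^{-ET/2}$ to the smoothed error.

If the distances between natural parameters were bounded along a subsequence, $k_T-k_T(0)$ would be bounded on $A$. This contradicts (16) and proves the drift claim.

*Step 2: the limit is piecewise quadratic.* Apply the selection principle to the differences of exponents within each class. Let $\Omega$ be the complement of the excluded zero sets, which is open and of full measure. Locally on $\Omega$, each class has a dominant exponent, so $k_T=b_i-b'_l+O(1)$ for a locally constant pair $(i,l)$.

Let $s_T$ be the largest value of $\|b_i-b'_l\|$ over the pairs that occur. By (16), applied to a large compact subset of $\Omega$, we have $s_T\to\infty$. Along a further subsequence, $k_T/s_T\to\chi$ uniformly on compact subsets of $\Omega$. The limit $\chi$ is not identically zero, and it agrees locally with one of finitely many polynomials of degree at most two.

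*Step 3: such a limit cannot be optimal.* Put $\lambda=\log(f_1/f_0)$. Chernoff's theorem [7] states that $-T^{-1}\log R^*\to C^*$, where

$$C^*=-\min_{0\le\alpha\le1}\log\int f_0^{1-\alpha}f_1^\alpha .$$

The minimizer $\alpha$ lies in $(0,1)$. The density $\rho_*=e^{C^*}f_0^{1-\alpha}f_1^\alpha$ satisfies $\int\lambda\rho_*=0$. Writing $D$ for the Kullback–Leibler divergence, we have

$$\begin{aligned}D(\rho\|f_1)&=C^*+D(\rho\|\rho_*)-(1-\alpha)\textstyle\int\lambda\rho,\\ D(\rho\|f_0)&=C^*+D(\rho\|\rho_*)+\alpha\textstyle\int\lambda\rho .\end{aligned}\tag{17}$$

If (10) fails for every $c$ and $T_0$, we can choose the sequence so that $-T^{-1}\log R(\Lambda_T)\to C^*$.

Let $\rho$ be a bounded density with compact support in $\Omega$ and $\int\chi\rho<0$. If the frames are drawn from $\rho$, the classifier chooses class 0 with probability tending to one. A change of measure, with the law of large numbers for $\log(\rho/f_1)$, gives

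$$R(\Lambda_T)\ge\exp\{-TD(\rho\|f_1)-o(T)\}.$$

The same argument applies with the classes exchanged. Consequently,

$$D(\rho\|f_1)<C^*\ \Rightarrow\ \int\chi\rho\ge0,\qquad D(\rho\|f_0)<C^*\ \Rightarrow\ \int\chi\rho\le0.\tag{18}$$

Truncating to an exhaustion of $\Omega$ and renormalizing extends (18) to every density bounded by a multiple of $\rho_*$. The integrals converge because $\rho_*$ has Gaussian tails, while $\chi$ and $\lambda$ grow at most quadratically.

Take any bounded $u$ with $\int u\rho_*=0$ and $\int u\lambda\rho_*>0$. Such functions exist because $\lambda$ is not constant. The densities $\rho_\pm=(1\pm\varepsilon u)\rho_*$ satisfy $D(\rho_\pm\|\rho_*)=O(\varepsilon^2)$. For small $\varepsilon>0$, (17) and (18) give

$$\int\chi\rho_+\ge0\ge\int\chi\rho_- .$$

Hence $\int\chi\rho_*=0$ and $\int u\chi\rho_*\ge0$.

On bounded functions of mean zero, the linear functional $u\mapsto\int u\chi\rho_*$ is thus nonnegative wherever $u\mapsto\int u\lambda\rho_*$ is positive. It must be a multiple of that functional. Since $\chi$ and $\lambda$ both have mean zero, $\chi=c\lambda$ almost everywhere, with $c\ne0$.

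So $\lambda$ agrees with a polynomial on an open set. Being analytic, it is a polynomial, contrary to the hypothesis. This proves (10). ∎
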